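# Sharp Thresholds for the Control of Information Cascades by Uninformed Fake Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buyers who learn from a public record of purchases may end up in an information cascade, and fake entries can be used to influence which one. We study the Bayesian model with two states, two actions and bounded private signals, in which an Operator can fake each entry with probability at most $\epsilon$. The Operator has no signal about the item. It remembers which entries it faked, and it commits to a policy known to all buyers. We say that it has *full control* if, by intervening for a finite time, it can approximate every distribution of cascade beliefs consistent with Bayes' rule. For symmetric binary signals, a uniform prior and no other noise, we prove that full control is possible if and only if $\epsilon\ge 1/2$, whatever the signal quality. For general bounded signals we give a formula for a critical $\epsilon$. Above it, full control is possible at every prior outside the cascade set, and below it, full control fails at some such prior. The critical value is zero when the private log-likelihood ratio has a log-concave density. For these signals, fakes that depend only on the public record leave the long-run outcome unchanged, while coordinated fakes at any positive rate can approach the Bayesian persuasion bound. All results concern long-run outcomes, and we do not bound the time required.

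## 1 Introduction

Suppose that customers visit an online store one at a time, and that each decides whether to buy an item of unknown quality. Each has a private signal and can read what earlier customers did. The analyses in [2]–[4] show that this record can come to outweigh any one signal. Customers then imitate one another, and the resulting *information cascade* may settle on the wrong action.

Poojary and Berry [1] added *fake agents*, who arrive with a known probability $\epsilon$ and always report a purchase. Rational buyers discount such reports, and [1] finds that raising $\epsilon$ can even make the fake agents' preferred cascade less likely. That is a conclusion about one way of faking. It leaves open the question of how much fake agents can achieve when they are used as well as possible.

One might expect the answer to be very little. The fake agents know nothing about the item, and the buyers know exactly how they behave. However, whoever runs them knows which entries are fake, and so can read the record better than the public can. We show that, above a sharp threshold on $\epsilon$, this advantage is enough to reach every cascade outcome that knowledge of the item's quality would allow. The fake agents first postpone the cascade while genuine buyers continue to act on their signals. Their operator learns the quality from these buyers, and then releases as much of its knowledge as it chooses.

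### 1.1 Our Contributions

We work with two states, two actions and bounded signals. An Operator commits to a publicly known policy that fakes each entry with probability at most $\epsilon$. It has *full control* if it can approximate every distribution of cascade beliefs whose mean is the prior.

Firstly, we find the exact threshold in the setting of [1]: binary signals of quality $p$, a uniform prior and no other noise. Full control is possible if and only if $\epsilon\ge1/2$, for every $p$ (Theorem 1). In that range the supremum of the probability of a buying cascade is $1/(2p)$. The key is a one-bit rule, under which each fake agent contradicts the latest genuine entry. At $\epsilon=1/2$ this rule prevents cascades forever. Below $1/2$, no policy can make a wrong cascade arbitrarily unlikely.

Secondly, for arbitrary bounded signals we give a formula for the threshold $\epsilon^*$ for full control *at all priors outside the cascade set* (Theorem 2). Here the record may also contain noise, of known rates, that the Operator cannot recognise.

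Thirdly, we show that $\epsilon^*=0$ when the private log-likelihood ratio has a log-concave density (Theorem 3). For example, let the prior be uniform and let private beliefs be uniform on $[0.45,0.55]$. With the fake agents of [1], a buying cascade has probability $1/2$ for every $\epsilon<1$. Coordinated fake agents can raise this probability above $0.9$ for every $\epsilon>0$, even if they only ever report purchases.

Fourthly, we show that at the uniform prior, $\epsilon\ge5/6$ gives full control for every bounded signal (Theorem 4). We do not claim that this constant is sharp.

### 1.2 Related Work

The closest work is [1], whose list of future directions includes time-varying fractions and multiple types of fake agents. Independent errors in the record are studied in [6], two fixed types of fake agents in [7], and "crazy" agents with general signals in [5]. In these models the corruption has no private memory. Zhao [8] characterises learning from garbled histories when signals are unbounded.

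Our benchmark is Bayesian persuasion [9], and the survey [10] identifies information design in social learning as a direction for research. In [11], a designer steers a herd by choosing the agents' private signals. Ours cannot alter those signals. The idea of concealing early actions in order to collect information, and using it later, appears in [12] and [13]. The planners in [12]–[14] decide what agents see, whereas our Operator must leave each entry untouched with probability at least $1-\epsilon$. Our last step, persuading through many small belief movements, is familiar from work such as [15].

Denter and Ginzburg [16] study an uninformed sender who commits to fake messages in a static model. That sender can only reduce the receivers' information. Here, fakes change how later agents act, and so can also increase it. The fraction $1/2$ is known as a blinding threshold in distributed detection [17], where attackers use their own information about the state. Our fake agents have none, and their threshold is set by the onset of cascades.

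The absence of finite-time cascades under hazard-ratio or log-concavity conditions is due to [18], [19]. We recall the argument in Appendix D.

### 1.3 Organisation

Sections 2 and 3 set up the model and define full control. Section 4 reduces full control to two conditions. Sections 5 and 6 treat binary and general signals. Section 7 discusses welfare, and Section 8 concludes. The longer proofs are in the appendices.

## 2 Model

An item has value $V\in\{G,B\}$, with $\mathbb P(V=G)=\mu_0$. We write $\mathbb P_V$ for probability conditional on $V$. Agents $n=1,2,\ldots$ choose in turn to buy ($Y$) or not to buy ($N$). Buying pays $1/2$ if $V=G$ and $-1/2$ if $V=B$. Not buying pays $0$.

Private signals are i.i.d. given $V$. Let $\Lambda$ be a signal's likelihood ratio for $G$ against $B$. Signals are informative and bounded, meaning that
$$\underline r:=1/\operatorname{ess\,sup}\Lambda,\qquad \overline r:=1/\operatorname{ess\,inf}\Lambda$$
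satisfy $0<\underline r<1<\overline r<\infty$. Let $\underline\mu$ and $\overline\mu$ be the probabilities with odds $\underline r$ and $\overline r$. We call $(\underline r,\overline r)$, or equivalently $(\underline\mu,\overline\mu)$, the *learning region*. The prior always lies in this region.

The signals of [1] come from a binary symmetric channel (BSC) of quality $p\in(1/2,1)$. With $\alpha=p/(1-p)$, they have $\underline r=1/\alpha$, $\overline r=\alpha$ and $\overline\mu=p$.

Agent $n$ acts after seeing her signal and the record $\mathcal H_{n-1}=(O_1,\ldots,O_{n-1})$. For slot $n$, the *Operator* selects a pair
$$e_n^Y,\ e_n^N\ge0,\qquad e_n^Y+e_n^N\le\epsilon,$$
where $\epsilon\in[0,1)$ is its *budget*. The entry $O_n$ is a fake $Y$ with probability $e^Y_n$, a fake $N$ with probability $e^N_n$, and *genuine* otherwise.

A genuine entry is the agent's action, subject to *background noise*: independently of everything else, it is replaced by $Y$ with probability $\beta_Y$ and by $N$ with probability $\beta_N$. These rates are common knowledge, and $\beta_Y+\beta_N<1$.

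**Definition 1.** A *policy* selects each pair as a function of the past record, of which past entries were fake, and of a private random seed independent of $V$ and the signals. It is

- *finite* if the pair is $(0,0)$ after some deterministic time;
- *memoryless* if the pair depends only on the public record;
- *$Y$-only* if $e_n^N=0$ for all $n$.

The Operator does not observe $V$, the signals, the background noise, or the actions that its fakes replace. It commits to its policy, which is common knowledge. It may also draw the policy from a finite public lottery before the first arrival; we use this only to mix outcomes. The model of [1] is the constant policy $(\epsilon,0)$ with BSC signals and no background noise.

**Remark 1.** An agent acts before the type of her entry is drawn. Except in Theorem 3(c), our constructions make $e_n^Y+e_n^N$ a function of the public record. An agent then learns nothing from her own type, so the fake agents can equally be regarded as separate arrivals.

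## 3 Decisions, Cascades and Welfare

Let $\mu_n=\mathbb P(V=G\mid\mathcal H_n)$ be the public belief, and let $R_n=\mu_n/(1-\mu_n)$. At public odds $R$, an agent buys if $R\Lambda>1$ and does not buy if $R\Lambda<1$. As in [1], an indifferent agent follows her signal: she buys if and only if $\Lambda\ge1$. A policy thus determines the law of the record recursively.

If $q_V=\mathbb P_V(O_{n+1}=Y\mid\mathcal H_n)$, Bayes' rule gives
$$R_{n+1}=R_n\frac{q_G}{q_B}\ \text{ after }Y,\qquad R_{n+1}=R_n\frac{1-q_G}{1-q_B}\ \text{ after }N,\tag{1}$$
$$\operatorname{Var}(\mu_{n+1}\mid\mathcal H_n)\ge4\big[\mu_n(1-\mu_n)(q_G-q_B)\big]^2.\tag{2}$$
The bounded martingale $\mu_n$ has a limit $\mu_\infty$ with mean $\mu_0$. The sum of the variances in (2) has expectation at most $1$.

Let $u_V(R)$ be the probability that a genuine entry is $Y$ at odds $R$ in state $V$. It is non-decreasing in $R$. Put
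$$x(R):=u_G(R)-u_B(R)=(1-\beta_Y-\beta_N)\,\mathbb E_B\big[(\Lambda-1)\mathbf 1\{\text{buy}\}\big].$$
The decision rule gives the following.

**Property 1.** The function $x$ is non-decreasing on $(0,1]$, non-increasing on $[1,\infty)$, and zero outside $[\underline r,\overline r]$. In the learning region, $0<u_B<u_G<1$.

Under a finite or memoryless policy, $q_G-q_B\ge(1-\epsilon)x(R_n)$ for all large $n$. By (2), the belief cannot then converge to a point of the learning region.

**Property 2.** Under a finite or memoryless policy, $\mu_\infty$ lies almost surely in the *cascade set* $\mathcal C=[0,\underline\mu]\cup[\overline\mu,1]$.

We call $\{\mu_\infty\ge\overline\mu\}$ a $Y$ cascade and $\{\mu_\infty\le\underline\mu\}$ an $N$ cascade. This includes cascades reached only in the limit. Their probabilities are $\mathbb P_{Y\text{-cas}}$ and $\mathbb P_{N\text{-cas}}$, with a superscript when we condition on $V$. Since $\mathbb E[\mu_\infty;\,Y\text{ cascade}]=\mu_0\mathbb P^G_{Y\text{-cas}}$,
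$$\mathbb P_{Y\text{-cas}}\le\frac{\mu_0}{\overline\mu}\,\mathbb P^G_{Y\text{-cas}}\le\frac{\mu_0}{\overline\mu}.\tag{3}$$
This is the persuasion bound of [9].

An agent's expected pay-off is continuous in the public belief $\mu$, and equals $(\mu-1/2)^+$ on $\mathcal C$. So under a finite or memoryless policy, the asymptotic welfare is
$$\Pi=\mathbb E(\mu_\infty-\tfrac12)^+=\tfrac12\mu_0-\tfrac12\mathbb E\min(\mu_\infty,1-\mu_\infty)\le\tfrac12\mu_0.\tag{4}$$
The last expectation in (4) is the probability of a wrong cascade.

**Definition 2.** A budget gives *full control* at the prior $\mu_0$ if every distribution on $\mathcal C$ with mean $\mu_0$ is a weak limit of laws of $\mu_\infty$ under finite policies with that budget.

No finite intervention can produce any other distribution, even by an Operator who knows $V$. Both $\mathbb P_{Y\text{-cas}}$ and $\Pi$ are expectations of continuous functions on $\mathcal C$. Applying Definition 2 to the laws supported on $\{0,\overline\mu\}$ and on $\{0,1\}$ gives the next property.

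**Property 3.** Under full control, the suprema of $\mathbb P_{Y\text{-cas}}$ and $\Pi$ over finite policies are $\mu_0/\overline\mu$ and $\mu_0/2$.

## 4 From Knowledge to Control

Our policies first learn $V$ and then steer the public belief. Fix target odds $0<r_-<\underline r$ and $\overline r\le r_+<\infty$. The two tasks correspond to two conditions.

**(C1) Learning.** For all $\eta,\delta>0$, there are a policy, a deterministic time $T$, and a guess $W\in\{G,B\}$ known to the Operator at time $T$, such that $R_T\in[\underline r,\overline r]$ almost surely and
$$\mathbb P(W\ne V,\ R_T<r_+e^{-\eta})\le\delta.$$

**(C2) Steering.** For every $\eta>0$ there is $c>0$ such that each $R\in(r_-,r_+e^{-\eta})$ admits two pairs $e(R,G)$ and $e(R,B)$, within the budget, with the following property. If $q_V$ is the probability of a $Y$ in state $V$ when $e(R,V)$ is used at odds $R$, then
$$c\le q_B,\qquad q_B+c\le q_G\le1-c,$$
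$$R\frac{q_G}{q_B}\le r_+e^\eta,\qquad R\frac{1-q_G}{1-q_B}\ge r_-e^{-\eta}.$$

**Lemma 1.** *Under (C1) and (C2), for every $\eta>0$ there is a finite policy that, with probability at least $1-\eta$, stops when $\log R_n$ is within $2\eta$ of $\log r_-$ or $\log r_+$. It is $Y$-only if the policies and pairs in the two conditions are. If the conditions hold for all targets $r_-<\underline r$ and $r_+>\overline r$, the budget gives full control.*

The proof is in Appendix A. The main difficulty is (C1). The Operator needs arbitrarily many informative actions, while the public must not learn enough from them to start a cascade.

## 5 Binary Signals

**Theorem 1.** *Consider BSC signals of any quality $p\in(1/2,1)$, with $\mu_0=1/2$ and no background noise.*

*(a) If $\epsilon\ge1/2$, the Operator has full control. In particular, $\sup\mathbb P_{Y\text{-cas}}=1/(2p)$ and $\sup\Pi=1/4$.*

*(b) If $\epsilon<1/2$, there is $c=c(p,\epsilon)>0$ such that every policy has $\mathbb P^G_{N\text{-cas}}\ge c$. Hence every finite policy has $\mathbb P_{Y\text{-cas}}\le(1-c)/(2p)$ and $\Pi\le(1-c)/4$.*

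### 5.1 A rule that prevents cascades

Under the *contrarian rule*, each slot is fake with probability $1/2$. A fake in slot $n$ reports $F_n$, the opposite of the latest genuine entry. Until there is a genuine entry, it reports a privately drawn fair bit $F_1$.

**Lemma 2.** *In the setting of Theorem 1, the contrarian rule gives $1/\alpha<R_n<\alpha$ for every $n$ and every record.*

*Proof.* First suppose that genuine entries are i.i.d. and equal $Y$ with probability $u\in(0,1)$. Suppose also that $F_1=Y$ with probability $1-u$ instead of $1/2$. If $F_n$ has this law and is independent of $\mathcal H_{n-1}$, then slot $n$ has the following conditional distribution.

| Slot $n$ | $O_n$ | $F_{n+1}$ | Probability |
|---|---|---|---|
| fake | $Y$ | $Y$ | $(1-u)/2$ |
| genuine | $Y$ | $N$ | $u/2$ |
| genuine | $N$ | $Y$ | $(1-u)/2$ |
| fake | $N$ | $N$ | $u/2$ |

So $O_n$ is a fair coin, and $F_{n+1}$ is independent of $\mathcal H_n$ with the same law as $F_n$. By induction, the record consists of independent fair coins.

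Fix a record $h$ of length $n$. Let $Q^Y$ and $Q^N$ be its probabilities given $F_1=Y$ and $F_1=N$. Both are positive, and we have shown that
$$(1-u)Q^Y+uQ^N=2^{-n}.$$
When $F_1$ is fair, $h$ has probability $Q_u(h)=(Q^Y+Q^N)/2$. For both $u=p$ and $u=1-p$, it follows that
$$\frac{2^{-n}}{2p}<Q_u(h)<\frac{2^{-n}}{2(1-p)}.$$
Thus $Q_p(h)/Q_{1-p}(h)\in(1/\alpha,\alpha)$. If the first $n$ agents follow their signals, this ratio is $R_n$, so agent $n+1$ follows hers too. Induction completes the proof. ∎

*Proof of Theorem 1(a).* Run the contrarian rule for $T$ slots, and let $W$ be the state favoured by a majority of the genuine entries. By Lemma 2 these entries are independent signals, so $\mathbb P(W\ne V)\to0$ as $T\to\infty$. This gives (C1).

For (C2), keep $e^Y+e^N=1/2$. Then $q_V$ can take any value in $[u_V/2,(1+u_V)/2]$. The intervals for $G$ and $B$ overlap in an interval of length at least $1-p$, whose midpoint $m$ lies in $[1/4,3/4]$. Take $q_G=m+c$ and $q_B=m-c$ with $c$ small, and apply Lemma 1. ∎

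### 5.2 Less than one half is not enough

*Proof of Theorem 1(b).* We may assume $\epsilon>0$. Call slot $n$ *active* if $R_{n-1}\in[1/\alpha,\alpha]$. Agents follow their signals in active slots and ignore them in all others.

Let $E_k$ be the event that there are at least $k$ active slots and that the first $k$ of them all show $N$. Let $\zeta_k$ be the number of genuine entries among these $k$. Define
$$w_k(z)=\mathbb P_G(E_k,\ \zeta_k=z),$$
$$v_k(z)=\mathbb P_G(E_k,\ \zeta_k=z,\ \text{a }(k+1)\text{th active slot occurs}).$$
Slot $1$ is active, so $v_0(0)=1$.

On $E_k$, from the $k$th active slot until the next, the Operator's own posterior odds are $\alpha^{-\zeta_k}$. Therefore the event defining $v_k(z)$ has $\mathbb P_B$-probability $\alpha^zv_k(z)$. Any record that precedes an active slot is at most $\alpha$ times as likely under $B$ as under $G$. Summing over the records in $E_k$ that end just before the $(k+1)$th active slot gives
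$$\sum_{z=0}^k v_k(z)(\alpha^z-\alpha)\le0.\tag{5}$$

The public belief is the conditional expectation of the Operator's belief given the record. So if $E_k$ occurs and no further slot is active, the public odds remain at most $1$, and hence below $1/\alpha$. This is an $N$ cascade, and so
$$0\le w_k(z)-v_k(z)\le\mathbb P^G_{N\text{-cas}}.$$
Under $G$, an active slot is a fake $N$ with conditional probability at most $\epsilon$. It is a genuine $N$ with conditional probability at least $(1-\epsilon)(1-p)$. Hence
$$w_{k+1}(0)\le\epsilon v_k(0),\qquad w_{k+1}(z+1)\ge(1-\epsilon)(1-p)v_k(z).\tag{6}$$

Suppose that $\mathbb P^G_{N\text{-cas}}\to0$ along a sequence of policies. Pass to a subsequence along which every $v_k(z)$ converges. The limits satisfy (5), and satisfy (6) with $w=v$. With $\lambda=(1-\epsilon)/\epsilon>1$, we obtain
$$v_k(z)\ge[(1-\epsilon)(1-p)]^z\,v_{k-z}(0)\ge[\lambda(1-p)]^z\,v_k(0).\tag{7}$$
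In particular $v_k(k)>0$. Only the term $z=0$ in (5) has a negative coefficient, so $v_k(0)>0$ for $k\ge2$. Substituting (7) into (5) and dividing by $v_k(0)$ gives
$$\sum_{z=0}^k\lambda^z\big[p^z-\alpha(1-p)^z\big]\le0\qquad\text{for all }k\ge2.$$
At $\lambda=1$, the infinite series equals $1/(1-p)-\alpha/p=0$. Its term with $z=1$ is zero, and its terms with $z\ge2$ are positive. So for $\lambda>1$ the series is positive or infinite, which is a contradiction.

This proves the first claim. The others follow from (3) and (4). ∎

**Remark 2.** In this setting, fake agents who want a $Y$ cascade must sometimes report $N$ in order to approach the bound. Under a $Y$-only policy, an initial $NN$ is certainly genuine. The Operator then knows no more about $V$ than the public does, and the cascade is permanent. Thus $\mathbb P^G_{N\text{-cas}}\ge(1-\epsilon)^2(1-p)^2$.

## 6 General Signals

We now allow any bounded signal and any background noise.

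### 6.1 The critical budget

For $R$ in the learning region, define
$$\omega_Y(R)=\frac{(Ru_G-\overline r\,u_B)^+}{\overline r-R},\qquad \omega_N(R)=\frac{\big(\underline r(1-u_B)-R(1-u_G)\big)^+}{R-\underline r},$$
where $u_V=u_V(R)$. Suppose a publicly known pair is used at odds $R$, and put $\theta=1-e^Y-e^N$. Then $q_V=e^Y+\theta u_V$. By (1), both possible posteriors lie in $[\underline r,\overline r]$ if and only if
$$e^Y\ge\theta\,\omega_Y(R)\quad\text{and}\quad e^N\ge\theta\,\omega_N(R).\tag{8}$$
Strict inequalities place them in the open interval. Set
$$\Omega=\sup_{\underline r<R<\overline r}\big[\omega_Y(R)+\omega_N(R)\big],\qquad\epsilon^*=\frac{\Omega}{1+\Omega},$$
with $\epsilon^*=1$ if $\Omega=\infty$.

**Theorem 2.** *Fix any bounded signal and any background noise.*

*(a) If $\epsilon>\epsilon^*$, the Operator has full control at every prior in the learning region.*

*(b) If $\epsilon<\epsilon^*$, there is a prior in the learning region at which, over finite policies, $\sup\mathbb P_{Y\text{-cas}}<\mu_0/\overline\mu$ and $\sup\Pi<\mu_0/2$.*

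For BSC signals $\epsilon^*=1$, because of priors near the edges of the learning region. Theorem 1 concerns the uniform prior and does not follow from Theorem 2.

Part (b) is proved in Appendix C. For part (a), keeping the belief in the learning region is not enough. The belief drifts to an edge, where actions carry less and less information. The next lemma stops this drift.

### 6.2 Learning while the public belief stands still

At a given record, a *secret of strength $\Delta$* is a bit $Z$ known to the Operator such that
$$\big|\mathbb P_B(Z=1\mid\mathcal H_n)-\mathbb P_G(Z=1\mid\mathcal H_n)\big|\ge\Delta.$$

**Lemma 3.** *For every $\epsilon\in(0,1)$ and $\Delta,\delta>0$, there is $x_0>0$ with the following property. Suppose the public odds $R$ satisfy $0<x(R)<x_0$, and the Operator has a secret of strength $\Delta$. Then a continuation of bounded length keeps the public odds exactly equal to $R$, and gives the Operator a guess of $V$ whose error probability is at most $\delta$ in each state. If $R\le1$, the continuation can be $Y$-only.*

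The proof is in Appendix B, and its idea is as follows. The Operator uses the secret to tilt its fakes so that they cancel the evidence in the genuine entries. Doing so leaks the secret at a rate of order $x^2$ per slot, which can be the same order as the rate at which the Operator learns $V$. It therefore hides the tilt inside a random bias that is held fixed over a long block. The leak is then of order $x^2$ per *block*, with a constant that does not depend on the block length.

*Proof of Theorem 2(a).* Choose $\epsilon'\in(\epsilon^*,\epsilon)$. Put $\theta=1-\epsilon'$ and $c_0=(\epsilon'-\theta\Omega)/2>0$. Define a memoryless *base policy* with $e^Y+e^N=\epsilon'$ as follows. In the learning region, choose
$$e^Y\ge\theta\omega_Y(R)+c_0,\qquad e^N\ge\theta\omega_N(R)+c_0.$$
Elsewhere take $e^Y=e^N=\epsilon'/2$.

Under this policy the belief stays in the learning region, by (8). Hence $x(R_n)>0$ for all $n$, and $x(R_n)\to0$ almost surely by (2).

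Let $t$ be the first slot that shows $Y$. It is almost surely finite, because $e^Y\ge c_0$. Let $Z$ indicate that this entry was fake. Later entries do not depend on $Z$ given $V$ and the preceding record. So for all $n\ge t$,
$$\mathbb P_V(Z=1\mid\mathcal H_n)=\frac{e_t^Y}{e_t^Y+\theta u_V(R_{t-1})}.$$
Since $u_G>u_B$, this is a secret whose strength $\Delta>0$ is determined by $\mathcal H_t$ and does not decay.

Wait until $x(R_n)<x_0(\epsilon,\Delta,\delta)$, apply Lemma 3, and then resume the base policy. This takes an almost surely finite time, and the belief never leaves the learning region. By some deterministic time $T$, it is complete with probability at least $1-\delta$. The Operator's guess at time $T$ therefore has error probability at most $2\delta$. This proves (C1).

For (C2), note first that the definition of $\Omega$ gives, in the learning region,
$$R\,x(R)\le(\Omega+1)(\overline r-R),\qquad\underline r\,x(R)\le(\Omega+1)(R-\underline r).$$
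By Property 1, $x(\underline r)=x(\overline r)=0$. So the base policy leaves the belief unchanged outside the learning region, and it maps $(r_-,r_+)$ into itself.

Let $e(R,B)$ be the base pair. Obtain $e(R,G)$ from it by moving probability $c\le c_0/2$ from $e^N$ to $e^Y$. Then $c\le q_B$ and $q_B+c\le q_G\le1-c$. The two posteriors differ from those of the base policy by factors in $[1-c/c_0,\,1+c/c_0]$. A small $c$ gives (C2), and Lemma 1 applies. ∎

### 6.3 Effect of arbitrarily rare fake agents

**Theorem 3.** *Suppose that signals are bounded and that $\log\Lambda$ has a log-concave density under $\mathbb P_B$. For any background noise, any prior in the learning region and any $\epsilon\in(0,1)$:*

*(a) Every memoryless policy has $\mu_\infty\in\{\underline\mu,\overline\mu\}$ and $\mathbb P_{Y\text{-cas}}=(\mu_0-\underline\mu)/(\overline\mu-\underline\mu)$, just as without an Operator.*

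*(b) $\epsilon^*=0$, so the Operator has full control.*

*(c) Finite $Y$-only policies bring $\mathbb P_{Y\text{-cas}}$ arbitrarily close to $\mu_0/\overline\mu$.*

The proof is in Appendix D. As an example, take $\mu_0=1/2$ and let the private belief be uniform on $[1-p,p]$. Under $B$, the density of $\log\Lambda$ at a point $s$ of its support is proportional to $e^s/(1+e^s)^3$, which is log-concave. Memoryless fakes give $\mathbb P_{Y\text{-cas}}=1/2$, while the supremum in (c) is $1/(2p)$. For weak signals this is close to $1$.

**Property 4.** For bounded log-concave signals, the supremum of $\mathbb P_{Y\text{-cas}}$ jumps at $\epsilon=0$ and is constant on $0<\epsilon<1$.

### 6.4 A budget that suffices for every signal

**Theorem 4.** *If $\mu_0=1/2$ and $\epsilon\ge5/6$, the Operator has full control for every bounded signal and every background noise.*

The policy, given in Appendix E, holds the public belief fixed from the first entry onwards while the Operator learns $V$.

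## 7 Welfare and the Platform Co-ordinator

Take $\mu_0=1/2$, and write $g=\mathbb P^G_{Y\text{-cas}}$ and $b=\mathbb P^B_{Y\text{-cas}}$. Under a finite policy $\Pi=(g-b)/4$, as in [1], and Bayes' rule requires
$$g\ge\overline r\,b,\qquad1-g\le\underline r\,(1-b).\tag{9}$$
Conversely, each $(g,b)\in[0,1]^2$ satisfying (9) defines a two-point law on $\mathcal C$ with mean $1/2$. Under full control, (9) is therefore exactly the closure of the achievable pairs.

A seller's best point is $(1,1/\overline r)$. When $\overline\mu=1-\underline\mu=p$, it gives buyers the welfare $(2p-1)/(4p)$. For log-concave signals this exceeds the welfare $(2p-1)/4$ obtained without an Operator, so the manipulation benefits buyers in the long run. For BSC signals it is below the noise-free welfare $(2p-1)/\big(4[p^2+(1-p)^2]\big)$ computed in [1].

The Operator can also be the Platform Co-ordinator of [1], who wants to maximise welfare. The fake agents of [1] then act as background noise, and Theorem 3(b) gives the following.

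**Property 5.** Let signals be bounded and log-concave. Let fake purchases occur independently at any known rate $\beta_Y<1$, unrecognised by the Co-ordinator. By overwriting entries at an arbitrarily small rate for a finite time, the Co-ordinator can bring $\Pi$ arbitrarily close to the full-information value $1/4$.

Our lower bounds need not apply to a Co-ordinator who reads each action before deciding whether to overwrite it.

## 8 Conclusions and Future Work

We determined when uninformed fake agents, run by a committed Operator who remembers their entries, can approximate every cascade outcome allowed by Bayes' rule. For symmetric binary signals with a uniform prior and no other noise, the threshold is exactly one half. For bounded log-concave signals it is zero. The limited effect of memoryless fake agents therefore does not show that observational learning is robust to manipulation.

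Several questions remain. We do not know whether $5/6$ in Theorem 4 can be replaced by $1/2$, and Theorem 2 does not cover $\epsilon=\epsilon^*$. Our policies can take a very long time when $\epsilon$ is small, so the problem with discounting is open. We also do not know what an Operator can achieve without commitment.

## Appendix A: Proof of Lemma 1

Fix $\eta$, take $c$ from (C2), and apply (C1) with a small $\delta$. For $n\ge T$ define
$$m_n=\mathbb P(W\ne V,\ R_T<r_+e^{-\eta}\mid\mathcal H_n).$$
Let $\tau$ be the first $n\ge T$ at which $R_n\notin(r_-,r_+e^{-\eta})$ or $m_n\ge\sqrt\delta$. For $T\le n<\tau$, use the pair $e(R_n,W)$ in slot $n+1$. At time $\tau$, stop permanently.

The process $m_n$ is a non-negative martingale with mean at most $\delta$. It therefore reaches $\sqrt\delta$ with probability at most $\sqrt\delta$.

For $T\le n<\tau$ we have $\mu_n\in[\kappa,1-\kappa]$, where $\kappa>0$ depends only on the targets. Hence $\mathbb P_V(W\ne V\mid\mathcal H_n)\le\sqrt\delta/\kappa$ in each state. So the actual probabilities of a $Y$ differ from the $q_V$ of (C2) by at most $\sqrt\delta/\kappa$.

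For sufficiently small $\delta$, the actual probability under $G$ thus exceeds that under $B$ by at least $c/2$, and
$$r_-e^{-2\eta}\le R_{n+1}\le r_+e^{2\eta}.$$
By (2), each step before $\tau$ has variance bounded away from zero. So $\tau$ is almost surely finite. Impose a deterministic deadline that $\tau$ exceeds with probability at most $\delta$. The policy is now finite.

Except with probability $\delta+\sqrt\delta$, it stops because $R_n\notin(r_-,r_+e^{-\eta})$. Then $\log R_n$ is within $2\eta$ of $\log r_-$ or $\log r_+$. This also holds if $\tau=T$, since $R_T\in[\underline r,\overline r]$. Taking $\delta$ small proves the first claim, and the construction preserves the $Y$-only property.

Now let $r_+>\overline r$. For small $\eta$, both stopping neighbourhoods lie outside $[\underline r,\overline r]$, where the belief stays constant once the Operator stops. Since $\mathbb E\mu_\infty=\mu_0$, letting $\eta\to0$ gives the unique law with mean $\mu_0$ supported on the two target beliefs.

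Every law on $\mathcal C$ with mean $\mu_0$ is a weak limit of finitely supported laws on $(0,\underline\mu)\cup(\overline\mu,1)$ with the same mean. Each of these is a finite mixture of two-point laws with mean $\mu_0$. A public lottery implements the mixture. ∎

## Appendix B: Proof of Lemma 3

Write $x=x(R)$ and $u_V=u_V(R)$. The continuation consists of blocks of $L$ slots. In each block the Operator uses a single pair, determined by a privately drawn number $y$ in an interval $I$. Let $\phi_V(y)$ be the resulting probability of an $N$ at odds $R$. There are two versions.

- *General version.* Take $I=[0,\epsilon]$ and the pair $(\epsilon-y,\,y)$. Then $\phi_V(y)=y+(1-\epsilon)(1-u_V)$. Put $a(y)=1$ and $\xi=(1-\epsilon)x$.
- *$Y$-only version, for $R\le1$.* Take $I=[1-\epsilon,1]$ and the pair $(1-y,\,0)$. Then $\phi_V(y)=y(1-u_V)$. Put $a(y)=y$ and $\xi=x/(1-u_B)$.

In both versions $\phi_B$ is affine, and
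$$\phi_G(y)=\phi_B\big(y-\xi a(y)\big).\tag{10}$$
Also $0<\xi\le Cx$, where $C=1/(1-u_B(1))$.

Let $h$ be the probability density on $I=[y_0,y_1]$ proportional to $(y-y_0)^2(y_1-y)^2$. Then
$$J:=\int_I\frac{\big((ah)'\big)^2}{h}$$
is finite and positive, and it does not depend on $L$.

**Step 1: A block that reveals nothing about $V$.** Let $s_V$ be the probability that $Z=1$, given $V$ and the record at the start of the block. Suppose that $|s_B-s_G|\ge\Delta/2$.

Let $\mathcal P$ be the space of polynomials of degree at most $L$, with inner product $\langle f,g\rangle=\int_Ifgh$. Define linear maps on $\mathcal P$ by
$$(Uf)(y)=f\big(y-\xi a(y)\big),\qquad Df=af'.$$
Then $U=\mathrm{Id}-\xi D+O(\xi^2)$. Here and below, the constants in $O(\cdot)$ depend only on $L$, $\Delta$ and $\epsilon$. For small $\xi$, the equation
$$(s_B\,\mathrm{Id}-s_GU^*)\psi=(U^*-\mathrm{Id})1\tag{11}$$
has a unique solution $\psi\in\mathcal P$, where $^*$ denotes the adjoint. It satisfies
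$$\psi=-\frac{\xi}{s_B-s_G}\,D^*1+O(\xi^2).$$
Integration by parts gives $\langle f,D^*1\rangle=-\int_If\,(ah)'$ for $f\in\mathcal P$. By the Cauchy–Schwarz inequality, $\|D^*1\|\le\sqrt J$. Since $\mathcal P$ is finite-dimensional, for small $\xi$ we have
$$\|\psi\|\le3\xi\sqrt J/\Delta,\qquad\sup_I|\psi|\le1/2.\tag{12}$$

Equation (11) says that
$$\langle Uf,\,1+s_G\psi\rangle=\langle f,\,1+s_B\psi\rangle\qquad\text{for all }f\in\mathcal P.\tag{13}$$
Taking $f=1$ gives $\langle1,\psi\rangle=0$. So $(1+Z\psi)h$ is a probability density, and the Operator draws $y$ from it. Given $V$ and the past record, $y$ then has density $(1+s_V\psi)h$.

Suppose that agents act on odds $R$ throughout the block. Consider a string of $j\le L$ entries of which $k$ are $N$, and put $f=\phi_B^k(1-\phi_B)^{j-k}\in\mathcal P$. By (10), the two sides of (13) are the probabilities, under $G$ and $B$, that the block begins with this string. They are equal. By induction on $j$, the public odds do remain $R$ throughout the block.

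**Step 2: The secret survives.** For a constant $M$ chosen below, run $K=\lceil M/(L\xi^2)\rceil$ blocks. Before each block, abort if either $s_V$ differs from its initial value by more than $\Delta/4$. This rule depends only on the record, and it ensures the assumption of Step 1.

Under $\mathbb P_V$, the successive values of $s_V$ form a martingale. Given $V$, the past record and $y$, the block is independent of $Z$. By Jensen's inequality, the conditional variance of an increment of $s=s_V$ is at most what it would be if $y$ were revealed. By (12), that variance is
$$\int_I\frac{s^2(1-s)^2\psi^2}{1+s\psi}\,h\le\frac{\|\psi\|^2}{8}\le\frac{9J\xi^2}{8\Delta^2}.$$
For small $\xi$ we have $K\le2M/(L\xi^2)$. Doob's inequality then bounds the $\mathbb P_V$-probability that $s_V$ causes an abort by $36JM/(L\Delta^4)$.

By Step 1, the new entries have the same law in both states. So in either state,
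$$\mathbb P_V(\text{abort})\le\frac{72JM}{L\Delta^4}.\tag{14}$$

**Step 3: The Operator learns $V$.** Given $V$, the genuine entries can be taken in order from an i.i.d. sequence with $Y$-probability $u_V$. Each slot is genuine with conditional probability at least $1-\epsilon$. Put $m=\lceil(1-\epsilon)KL/2\rceil$. The probability of completing all blocks with fewer than $m$ genuine entries tends to zero as $\xi\to0$.

The Operator guesses $G$ if the frequency of $Y$ among the first $m$ genuine entries exceeds $(u_G+u_B)/2$, and guesses $B$ otherwise. If it aborts or has too few entries, it guesses arbitrarily. By Chebyshev's inequality, the test applied to the i.i.d. sequence errs with probability at most
$$\frac1{mx^2}\le\frac{2C^2}{(1-\epsilon)M}.\tag{15}$$

Choose $M$ so that (15) is at most $\delta/3$. Then choose $L$ so that (14) is at most $\delta/3$. Finally, choose $x_0$ so that all the smallness requirements on $\xi$ hold, and so that a shortage of genuine entries has probability at most $\delta/3$. ∎

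## Appendix C: Proof of Theorem 2(b)

Choose prior odds $R_0$ with $\omega_Y(R_0)+\omega_N(R_0)>\epsilon/(1-\epsilon)$. No pair within the budget satisfies (8) at $R_0$.

It suffices to consider policies without a public lottery. The Operator's seed is independent of $V$, so the first entry has the same law as under the mean of its first pair. The set of pairs is compact, and the posteriors in (1) are continuous on it. Each value of the first entry has probability bounded away from zero. Hence there is $\eta>0$ such that, under every policy, some first entry has probability at least $\eta$ and leads to
$$\mu_1\le\underline\mu-\eta\qquad\text{or}\qquad\mu_1\ge\overline\mu+\eta.$$

Apply the maximal inequality to the non-negative martingale $\mu_n$ in the first case, and to $1-\mu_n$ in the second. Given that entry, the belief stays forever on the same side of $[\underline\mu,\overline\mu]$ with probability at least $\eta$. Call the combined event $E$, so that $\mathbb P(E)\ge\eta^2$.

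After one slot, the Operator's belief lies in $[\kappa,1-\kappa]$, where $\kappa>0$ depends only on the prior and the signal bounds. It does not change while the public belief remains outside $[\underline\mu,\overline\mu]$, because genuine entries are then uninformative. The public belief is its conditional expectation given the record. Therefore $\mu_\infty\in[\kappa,1-\kappa]$ on $E$, and (4) gives
$$\Pi\le(\mu_0-\kappa\eta^2)/2.$$

Next, note the identity
$$\mu_0-\overline\mu\,\mathbb P_{Y\text{-cas}}=\mathbb E[\mu_\infty;\ \mu_\infty<\overline\mu]+\mathbb E(\mu_\infty-\overline\mu)^+.$$
In the first case, the first term is at least $\kappa\eta^2$. In the second case, Jensen's inequality shows that the second term is at least $\mathbb E(\mu_1-\overline\mu)^+\ge\eta^2$. All these bounds are uniform over policies. ∎

## Appendix D: Proof of Theorem 3

We first recall why, for $R$ in the learning region,
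$$R\frac{u_G}{u_B}<\overline r,\qquad R\frac{1-u_G}{1-u_B}>\underline r.\tag{16}$$
Put $X=\log\Lambda$ and $t=-\log R$. Without background noise,
$$R\,u_G/u_B=\mathbb E_B\big[e^{X-t}\mid X>t\big].$$
A log-concave density has a log-concave survival function. So the law of $X-t$ given $X>t$ is stochastically non-increasing in $t$. These laws are distinct, because their supports have different finite lengths. The expectation is therefore strictly decreasing in $t$. It equals $\overline r$ at $t=-\log\overline r$, which proves the first inequality. The same argument applied to $t-X$ given $X<t$ proves the second. Background noise moves both likelihood ratios towards $1$, so it preserves (16).

**(a)** A memoryless policy also moves the two likelihood ratios towards $1$. By (16), the belief stays in the learning region. By Property 2, its limit lies in $\{\underline\mu,\overline\mu\}$. The mean $\mu_0$ determines the two probabilities.

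**(b)** By (16), $\omega_Y=\omega_N=0$. Apply Theorem 2(a).

**(c)** We apply Lemma 1 with $r_+=\overline r$, using the base pair $(\epsilon/2,0)$. By (a), this pair keeps the belief in the learning region and makes it converge to an edge.

For (C1), form the secret $Z$ as in the proof of Theorem 2(a). At the first later time when $R_n\le1$ and $x(R_n)<x_0$, apply the $Y$-only version of Lemma 3, and then resume the base pair. On the event that this time never comes, $R_n\to\overline r$ almost surely. So for large $T$, the event that $R_T<\overline re^{-\eta}$ and that no guess has been completed has probability at most $\delta$. This gives (C1), with error at most $2\delta$.

For (C2), use $(\epsilon/2,0)$ for $B$ and $(\epsilon/2+\gamma,0)$ for $G$, where $0<\gamma\le\epsilon/2$. For $R<\overline re^{-\eta}$, the quantity $1-u_G(R)$ is at least some $d>0$. Hence
$$q_B\ge\epsilon/2,\qquad1-q_G\ge(1-\epsilon)d,\qquad q_G-q_B\ge\gamma d.$$
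For small $\gamma$, the posteriors are within a factor $e^\eta$ of the base posteriors, which lie in $[r_-,\overline r]$. This gives (C2).

Lemma 1 now provides finite $Y$-only policies that stop near $r_-$ or near $\overline r$, with probability tending to $1$ as $\eta\to0$. From near $\overline r$, the process without an Operator ends in a $Y$ cascade with probability tending to $1$. This follows from (a) below $\overline r$, and the belief is constant at or above $\overline r$. With $\mu_-=r_-/(1+r_-)$, the martingale property gives
$$\mathbb P_{Y\text{-cas}}\to\frac{\mu_0-\mu_-}{\overline\mu-\mu_-}.$$
Finally let $r_-\to0$. ∎

## Appendix E: Proof of Theorem 4

Make each slot fake with probability $5/6$ until the Operator stops, and put $\theta=1/6$. In either state, every $q_V\in[1/6,5/6]$ is available. So $q_G=1/2+c$ and $q_B=1/2-c$ give (C2) for small $c$. It remains to prove (C1).

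**Slot 1.** Use $e^Y=e^N=5/12$. The signal bounds give $1-u_B\le\overline r(1-u_G)$ and $\underline r\,u_G\le u_B$. Hence
$$\omega_Y(1)\le\frac{x(1)}{\overline r-1}\le1,\qquad\omega_N(1)\le\frac{\underline r\,x(1)}{1-\underline r}\le1.$$
By (8), $R_1$ lies in the learning region. By Property 1, $\lambda:=x(R_1)/x(1)\in(0,1]$.

Suppose $O_1=Y$. The other case follows by exchanging $Y$ with $N$ and $G$ with $B$. Put $k_V=5/12+\theta u_V(1)\le7/12$. Given $V$, the first entry was fake with probability $5/(12k_V)$.

**Slot 2.** From now on write $u_V=u_V(R_1)$. Use
$$e^Y=a+d\,\mathbf 1\{\text{entry 1 was fake}\},\qquad d=\tfrac{12}5\lambda k_Gk_B\le\tfrac{49}{60}.$$
The probability of a $Y$ is $a+\lambda k_B+\theta u_G$ under $G$, and $a+\lambda k_G+\theta u_B$ under $B$. These are equal, because $k_G-k_B=\theta x(1)$. Call the common value $q$.

With $a=0$ we have $q\le3/4$. If this value is at least $1/6$, keep $a=0$. Otherwise raise $a$ until $q=1/6$; in that case $\lambda k_B<1/6$, so $a+d\le1/6+7/30$. Either way, $e^Y\le5/6$ and $q\in[1/6,5/6]$.

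**Later slots.** Suppose the preceding entry was $Y$ with conditional probability $q$ in both states. If it shows $Y$, then given $V$ it was fake with probability $1-\theta u_V/q$. Use $e^Y=q\,\mathbf 1\{\text{that entry was fake}\}$. The next entry is then $Y$ with probability
$$\theta u_V+q\,(1-\theta u_V/q)=q$$
in both states. If it shows $N$, use $e^N=(1-q)\,\mathbf 1\{\text{that entry was fake}\}$. The same calculation shows that the next entry is $N$ with probability $1-q$ in both states.

By induction, $R_n=R_1$ for all $n\ge1$. Since $x(R_1)>0$, the Operator learns $V$ from the frequency of $Y$ among the genuine entries. This proves (C1), and Lemma 1 completes the proof. ∎
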